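\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\KL}{\mathcal{KL}}

\title{Robust Stability of Moving-horizon Estimators:\\
Short Proofs for Perfect and Imperfect Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short, self-contained proofs are given for Alessandri's stability theorems
on moving-horizon estimation for incrementally input/output-to-state stable
systems. Under a contraction condition on the horizon, the theorems assert:
(i) robust stability, if a max-type cost is minimized exactly; (ii) practical
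exponential robust stability, if a convex discounted least-squares cost with
suitable weights is minimized only until its gradient is small. Result (ii)
concerns exponentially detectable systems with additive noises; as in the
original proof, the computed point must be feasible and zero must be an
admissible measurement noise. Each proof is one chain of inequalities
followed by an induction on the asserted bound itself. The gains in (i) are
halved and the constants in (ii) are unchanged. The proof of (ii) also
covers exact least-squares minimization, without convexity.
\end{abstract}

\section{Introduction}

We revisit the robust stability of moving-horizon estimators as established
by Alessandri \cite{Ale25}. That paper has two main results. The first
\cite[Theorem 1]{Ale25} deals with the exact minimization of a max-type
cost. The second \cite[Theorem 3]{Ale25} deals with a convex least-squares
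cost whose minimization is interrupted once the gradient is small. Between
them stands a result on exact least-squares minimization
\cite[Theorem 2]{Ale25}. We derive all three directly from the definitions.

The underlying notion of detectability is incremental input/output-to-state
stability \cite{SW97}, in the time-discounted form of \cite{ART21,KM23}. The
simplest earlier proofs that we know are those of Kn\"ufer and M\"uller
\cite[Proposition 7 and Theorem 14]{KM23} for max-type costs and of Schiller
et al.\ \cite[Proposition 1, Theorem 1, and Corollary 1]{SMKZM23} for
least-squares costs. Both first bound the error over one window by comparing
the estimate with the true trajectory, and we borrow this step. They then
divide the time by the horizon, unroll the recursion into nested maxima or
sums, append the incomplete initial window, and majorize the outcome by
functions of the required class; see also \cite{Hu21}. In \cite{Ale25} the
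three theorems are proved separately, each through a succession of time
ranges. Other forms of imperfect optimization have been studied, such as a
tolerance on the value of the cost \cite{ABB08,Cao22,KM23}. For the theorem
with a tolerance on the gradient, we know no proof other than the original.

Our proofs use only standard inequalities. They are simpler because two
observations make much of the earlier work unnecessary. First, the gains in
\cite[Theorem 1]{Ale25} can be chosen so that passing through one window
only advances their time argument. The desired bound then reproduces itself,
with no unrolling, no distinction between old and recent noises, and no
final majorization. Second, in the least-squares case the whole effect of
imperfect optimization is one scalar term $\theta(2ar-br^2)\le\theta a^2/b$,
where $\theta\ge0$ is the surplus in the cost weights. The values $\theta=0$
and $\theta=1$ give \cite[Theorems 2 and 3]{Ale25} by the same computation.

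Section \ref{sec:perfect} treats the max-type cost and Section
\ref{sec:imperfect} the least-squares cost. Section \ref{sec:concl}
concludes. The remarks compare our arguments with earlier ones and are not
used in the proofs.

We write $a\oplus b=\max(a,b)$, $a\wedge b=\min(a,b)$, and
$v_i^j=(v_i,\ldots,v_j)$. Empty maxima and sums are zero, and $|\cdot|$ is
the Euclidean norm. A function $\beta(s,k)$ of a real $s\ge0$ and an integer
$k\ge0$ belongs to $\KL$ if it is continuous and strictly increasing in $s$,
vanishes at $s=0$, and is nonincreasing in $k$ with limit zero.

\section{Estimation with Perfect Optimization}\label{sec:perfect}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,w_t),\qquad y_t=h(x_t,v_t),\qquad t=0,1,\ldots
\end{equation}
with state $x_t\in\X\subseteq\R^n$, output $y_t\in\R^m$, and noises
$w_t\in\W\subseteq\R^n$ and $v_t\in\V\subseteq\R^m$. An estimator starts
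from a guess $\hat x_{0|0}=\bar x_0\in\X$ and produces estimates
$\hat x_{t|t}$, with error
\[
e_t:=|x_t-\hat x_{t|t}|.
\]
Below, the index $\ell$ runs over names of signals; for example, $\ell_i$
means $w_i$ when $\ell=w$.

\begin{definition}
System \eqref{eq:sys} is \emph{incrementally uniformly
input/output-to-state stable} (i-UIOSS) if there are
$\beta_x,\beta_w,\beta_v,\beta_y\in\KL$ such that any two solutions with
initial states in $\X$ and noises in $\W$ and $\V$ satisfy
\begin{equation}\label{eq:ioss}
|x_t-\tilde x_t|\le\beta_x(|x_0-\tilde x_0|,t)\oplus
\bigoplus_{i=0}^{t-1}\ \bigoplus_{\ell=w,v,y}
\beta_\ell(|\ell_i-\tilde\ell_i|,t-1-i),\qquad t\ge0.
\end{equation}
\end{definition}

\begin{definition}
An estimator is \emph{robustly stable} if there are gains
$\rho_x,\rho_w,\rho_v\in\KL$ such that, for every solution of \eqref{eq:sys}
and every initial guess,
\begin{equation}\label{eq:rs}
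e_t\le B_t:=\rho_x(e_0,t)\oplus
\bigoplus_{i=0}^{t-1}\ \bigoplus_{\ell=w,v}\rho_\ell(|\ell_i|,t-1-i),
\qquad t\ge0.
\end{equation}
\end{definition}

Fix a horizon $N\ge1$. At time $t\ge1$ the window has length $M:=t\wedge N$
and begins at $\tau:=t-M$, where the predicted state is
$\hat x_{\tau|\tau}$. A \emph{candidate}
$\zeta=(\xi,\tilde w_\tau^{t-1},\tilde v_\tau^{t-1})$ generates states
$\tilde x_i$ and outputs $\tilde y_i$ through \eqref{eq:sys}, starting from
$\tilde x_\tau=\hat x_{\tau|\tau}+\xi$. It is \emph{feasible} if
$\tilde x_\tau\in\X$ and its noises lie in $\W$ and $\V$. Its cost is
$J_t(\zeta):=P_t(\zeta)\oplus R_t(\zeta)$, where
\[
P_t(\zeta):=\beta_x(2|\xi|,M)\oplus
\bigoplus_{i=\tau}^{t-1}\ \bigoplus_{\ell=w,v}
\beta_\ell(2|\tilde\ell_i|,t-1-i),\qquad
R_t(\zeta):=\bigoplus_{i=\tau}^{t-1}\beta_y(|y_i-\tilde y_i|,t-1-i).
\]
This is the cost \cite[(4)--(5)]{Ale25}, with the initial state measured
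from its prediction. The estimator MHE$_N$ selects a minimizer $\hat z$ of
$J_t$ among the feasible candidates, supposed to exist as in \cite{Ale25}.
The final state generated by $\hat z$ is $\hat x_{t|t}$. The true trajectory
is generated by the feasible candidate
$z:=(x_\tau-\hat x_{\tau|\tau},w_\tau^{t-1},v_\tau^{t-1})$.

\begin{theorem}[{\cite[Theorem 1]{Ale25}}]\label{th:max}
Let \eqref{eq:sys} be i-UIOSS, and suppose that
$\alpha_x,\alpha_w,\alpha_v\in\KL$ satisfy
\begin{equation}\label{eq:hyp}
\beta_x\big(4\beta_\ell(2s,k),N\big)\le\alpha_\ell(s,k+N),\qquad
\beta_x\big(2\alpha_\ell(s,k),N\big)\le\alpha_\ell(s,k+N)
\end{equation}
for $\ell=x,w,v$, all $s\ge0$, and all integers $k\ge0$. Then MHE$_N$ is
robustly stable with the gains
$\rho_\ell(s,k):=\beta_\ell(2s,k)\oplus\alpha_\ell(s,k)$.
\end{theorem}

\begin{proof}
For $t\ge1$ we have
\begin{equation}\label{eq:window}
e_t\le P_t\Big(\frac{\hat z-z}{2}\Big)\oplus R_t(\hat z)
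\le P_t(z)\oplus J_t(\hat z)=P_t(z).
\end{equation}
The first step is \eqref{eq:ioss} on the window, the second uses
$|a-b|/2\le|a|\oplus|b|$, and the third uses $J_t(\hat z)\le J_t(z)=P_t(z)$.

The function $\kappa(r):=\beta_x(2r,N)$ is increasing, so it commutes with
maxima. Hence \eqref{eq:hyp} gives
\begin{equation}\label{eq:shift}
\kappa\big(\rho_\ell(s,k)\big)\le\rho_\ell(s,k+N),
\end{equation}
and therefore $\kappa(B_{t-N})\le B_t$ for $t\ge N$.

We prove $e_t\le B_t$ by induction. The case $t=0$ follows from
\eqref{eq:ioss} at $t=0$. For $t\ge1$, every noise term of $P_t(z)$ is at
most $B_t$ by the choice of $\rho_w$ and $\rho_v$. The remaining term is
$\beta_x(2e_0,t)\le B_t$ if $t<N$, and
$\kappa(e_{t-N})\le\kappa(B_{t-N})\le B_t$ if $t\ge N$. Thus
$e_t\le P_t(z)\le B_t$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:window} is the counterpart of
\cite[Proposition 7]{KM23}, where the outputs are matched exactly rather
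than penalized. In \cite[(18)]{Ale25} the additive weak triangle inequality
of \cite{Son89} leads instead to $e_t\le2P_t(z)$, and the gains stated there
are twice ours. The factor matters. If all $\beta_\ell(s,k)$ equal $s\eta^k$
and $1/4<\eta^N<1/2$, then \eqref{eq:hyp} can be met, but the weaker
inequality multiplies $e_{t-N}$ by $4\eta^N>1$. This factor is dropped in the
substitution leading to \cite[(23)]{Ale25}, and \eqref{eq:window} repairs
that step.
\end{remark}

\begin{remark}
The saving over \cite{KM23} is not due to the form of the hypothesis. The
proof uses only \eqref{eq:shift} and $\beta_\ell(2s,k)\le\rho_\ell(s,k)$ for
$k<N$. Suppose, as in \cite[Theorem 14]{KM23}, that $\kappa(r)<r$ for all
$r>0$. Then the iterates $\kappa^j(r)$ decrease to a fixed point of $\kappa$,
which must be zero. Hence the gains
$\rho_\ell(s,k)=\kappa^{\lfloor k/N\rfloor}(\beta_\ell(2s,0))$, a simplified
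form of \cite[(27)]{KM23}, belong to $\KL$. They have both properties, so
the same proof applies.
\end{remark}

\section{Estimation with Imperfect Optimization}\label{sec:imperfect}

We now turn to additive noises:
\begin{equation}\label{eq:add}
x_{t+1}=f(x_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad t=0,1,\ldots
\end{equation}

\begin{definition}
System \eqref{eq:add} is \emph{i-UEIOSS} (the exponential version of
i-UIOSS) if there are $\eta\in(0,1)$ and $c_x,c_w,c_v>0$ such that any two
solutions with initial states in $\X$ and noises in $\W$ and $\V$ satisfy
\begin{equation}\label{eq:eioss}
|x_t-\tilde x_t|^2\le c_x\eta^t|x_0-\tilde x_0|^2+
\sum_{i=0}^{t-1}\eta^{t-1-i}
\big(c_w|w_i-\tilde w_i|^2+c_v|y_i-\tilde y_i|^2\big),\qquad t\ge1.
\end{equation}
\end{definition}

We keep $M$ and $\tau$ as before. A candidate is now
$\zeta=(\xi,\tilde w_\tau^{t-1})$. It generates states $\tilde x_i$ from
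$\tilde x_\tau=\hat x_{\tau|\tau}+\xi$, and it is feasible if
$\tilde x_\tau\in\X$ and all $\tilde w_i\in\W$. The cost \cite[(28)]{Ale25}
is $J_t:=P_t+R_t$, where
\[
P_t(\zeta):=\mu\eta^M|\xi|^2+
\omega\sum_{i=\tau}^{t-1}\eta^{t-1-i}|\tilde w_i|^2,\qquad
R_t(\zeta):=\nu\sum_{i=\tau}^{t-1}\eta^{t-1-i}|y_i-h(\tilde x_i)|^2.
\]
Again $z:=(x_\tau-\hat x_{\tau|\tau},w_\tau^{t-1})$ is the true candidate,
$\hat z$ is the one returned by the solver, and $\hat x_{t|t}$ is the final
state generated by $\hat z$. The next assumption allows \eqref{eq:eioss} to
be applied to the estimated trajectory. It is used tacitly in \cite{Ale25};
see Remark \ref{rem:zero}.

\begin{assumption}\label{ass}
The returned candidates $\hat z$ are feasible, and $0\in\V$.
\end{assumption}

For $q:=4\mu\eta^N<1$ and $\varepsilon>0$, the tolerances of \cite{Ale25} are
\[
\hat\varepsilon_t:=
\begin{cases}
\varepsilon\,\eta^{t/2}, & 1\le t\le N,\\
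\varepsilon\,\eta^{N/2}\sqrt{1-q}, & t>N.
\end{cases}
\]
We measure suboptimality by an inequality of the kind found in Ekeland's
variational principle \cite{Eke74}; the principle itself is not needed.

\begin{theorem}\label{th:ls}
Let \eqref{eq:add} be i-UEIOSS and let Assumption \ref{ass} hold. Suppose
that, for some $\theta\ge0$,
\begin{equation}\label{eq:weights}
\mu\ge c_x+\theta,\qquad\nu\ge c_v/2,\qquad\omega\ge c_w+\theta\eta,\qquad
q=4\mu\eta^N<1,
\end{equation}
and that, at every $t\ge1$,
\begin{equation}\label{eq:subopt}
J_t(\hat z)\le J_t(\zeta)+\theta\hat\varepsilon_t|\hat z-\zeta|
\qquad\text{for all feasible }\zeta.
\end{equation}
Then, with $\lambda:=\eta\oplus q^{1/N}\in(0,1)$,
\begin{equation}\label{eq:bound}
e_t^2\le4\mu\lambda^te_0^2+
\sum_{i=0}^{t-1}\lambda^{t-1-i}\big(2\nu|v_i|^2+4\omega|w_i|^2\big)
+\theta\varepsilon^2,\qquad t\ge1.
\end{equation}
\end{theorem}

\begin{proof}
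Put $r:=|\hat z-z|$ and $d_i:=2\nu|v_i|^2+4\omega|w_i|^2$. Apply
\eqref{eq:eioss} on the window to the true solution and to the one generated
by $\hat z$ with zero measurement noise. Every weight in $P_t$ exceeds its
counterpart in \eqref{eq:eioss} by at least $\theta\eta^M$, by
\eqref{eq:weights} and because $\eta^{t-i}\ge\eta^M$ for $i\ge\tau$. Hence
\begin{align}
e_t^2&\le P_t(\hat z-z)+2R_t(\hat z)-\theta\eta^Mr^2\notag\\
&\le2P_t(z)+2J_t(\hat z)-\theta\eta^Mr^2\notag\\
&\le2P_t(z)+2J_t(z)+\theta\big(2\hat\varepsilon_tr-\eta^Mr^2\big)\notag\\
&\le4\mu\eta^Me_\tau^2+\sum_{i=\tau}^{t-1}\eta^{t-1-i}d_i
+\theta\hat\varepsilon_t^2/\eta^M.\label{eq:chain}
\end{align}
The second line uses $|a-b|^2\le2|a|^2+2|b|^2$, the third uses
\eqref{eq:subopt} with $\zeta=z$, and the fourth writes out $4P_t(z)+2R_t(z)$
and maximizes over $r$.

For $t\le N$, \eqref{eq:chain} implies \eqref{eq:bound} because
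$\eta\le\lambda$. For $t>N$, write the right-hand side of \eqref{eq:bound}
as $S_t+\theta\varepsilon^2$. By \eqref{eq:chain}, induction, and
$q\le\lambda^N$,
\[
e_t^2\le q\big(S_{t-N}+\theta\varepsilon^2\big)
+\sum_{i=t-N}^{t-1}\lambda^{t-1-i}d_i+(1-q)\theta\varepsilon^2
\le S_t+\theta\varepsilon^2.\qedhere
\]
\end{proof}

For $\theta=0$, condition \eqref{eq:subopt} says that $\hat z$ is a
minimizer, and Theorem \ref{th:ls} is \cite[Theorem 2]{Ale25}. The value
$\theta=1$ gives the result on early stopping. It holds for any solver that
exits on a small gradient, including the steepest descent method of
\cite[Algorithm 2]{Ale25}.

\begin{theorem}[{\cite[Theorem 3]{Ale25}}]\label{th:grad}
Let \eqref{eq:add} be i-UEIOSS, with $f$ and $h$ continuously
differentiable, and let Assumption \ref{ass} hold. Let each $J_t$ be convex
on the convex hull of the feasible candidates. If
\[
\mu\ge c_x+1,\qquad\nu\ge c_v/2,\qquad\omega\ge c_w+\eta,\qquad4\mu\eta^N<1,
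\]
and $|\nabla J_t(\hat z)|\le\hat\varepsilon_t$ at every $t\ge1$, then the
estimator is $\varepsilon$-practically exponentially robustly stable:
\eqref{eq:bound} holds with $\theta=1$ and $\lambda=\eta\oplus q^{1/N}$.
\end{theorem}

\begin{proof}
For feasible $\zeta$, convexity gives
$J_t(\hat z)-J_t(\zeta)\le\nabla J_t(\hat z)^\top(\hat z-\zeta)
\le\hat\varepsilon_t|\hat z-\zeta|$. This is \eqref{eq:subopt} with
$\theta=1$.
\end{proof}

\begin{remark}
For $\theta=0$, the chain \eqref{eq:chain} and the rate $q^{1/N}$ are
essentially those of \cite{SMKZM23}. The idea of absorbing the gradient into
surplus weights is from \cite{Ale25}. An induction like ours also closes the
proof of \cite[Theorem 2]{Ale25}, after the times up to $2N$ have been
treated separately. Leaving $\theta$ free merges the exact and inexact
cases. It also shows that early stopping does not call for a longer horizon.
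If $4c_x\eta^N<1$, then \eqref{eq:weights} can be met with a small
$\theta>0$, and for a convex differentiable cost the test
$|\nabla J_t(\hat z)|\le\theta\hat\varepsilon_t$ ensures \eqref{eq:subopt}.
\end{remark}

\begin{remark}\label{rem:zero}
The proofs in \cite{Ale25} rely on Assumption \ref{ass} whenever they apply
\eqref{eq:eioss} to the computed trajectory with $\tilde v_i=0$, as in the
passage from (33) to (34) there. Feasibility is automatic if $\X=\W=\R^n$.
The condition $0\in\V$ cannot be omitted, as the following example shows.
Take
\[
f(x)=x,\quad h(x)=(x,x^2/4),\quad\X=[-2,2],\quad\W=\{0\},\quad
\V=\{(1.6,1)\}.
\]
Since $|x_t-\tilde x_t|\le|y_{t-1}-\tilde y_{t-1}|$, inequality
\eqref{eq:eioss} holds with $c_x=c_w=c_v=1$ and $\eta=1/80$. Let $N=1$,
$\mu=\omega=2$, and $\nu=\varepsilon=1/2$. All costs are strictly convex,
because the second output never exceeds $2$. For $x_0=\bar x_0=-1$, the
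first cost, as a function of the initial state $x$ and the noise $w$, is
\[
\tfrac1{40}(x+1)^2+\tfrac12(x-0.6)^2+\tfrac1{32}(x^2-5)^2+2w^2.
\]
Its minimizer is $(1,0)$, which steepest descent with exact line search
reaches in one step from $(-1,0)$. Thus $e_1^2=4$, whereas the right-hand
side of \eqref{eq:bound} is $3.56$ for $\theta=0$ and $3.81$ for $\theta=1$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The three stability theorems of \cite{Ale25} follow from two short
arguments. Each compares the computed candidate with the true one and then
checks that the asserted bound is preserved from one window to the next. In
the least-squares case, smoothness and convexity serve only to deduce
\eqref{eq:subopt} from the stopping test. Any other certificate of
\eqref{eq:subopt} at a feasible point gives the same error bound.

\end{document}
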